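# ROBUST DESIGNS WITH INFINITELY MANY ATOMS FOR FITTING A STRAIGHT LINE

Claude

*Autonomous unpublished manuscript*

**Abstract:** A straight line is fitted by least squares to a response whose departure from linearity lies in the Sobolev space of order $m$. The criterion of Yue and Hickernell (1999) selects the continuous uniform design when only bias matters, and a two-point design when only variance matters. We ask what happens in between. For every $m\ge3$ and every weighting of bias and variance, the optimal design measure is shown to be unique and is characterized by an equivalence theorem. When the weight on variance is small, it is exactly uniform on a central interval. The rest of its mass lies on infinitely many atoms, which converge geometrically to the ends of that interval. For $m\le2$ there are only finitely many atoms. For $m=3$ the designs with infinite support, and the threshold at which they appear, are found in closed form.

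*Key words and phrases:* Chattering, compound optimal designs, equivalence theorem, model-robust designs, Sobolev spaces.

## 1. Introduction

Suppose that a straight line is fitted by least squares to the observations

$$y_i=\theta_1+\theta_2\phi(x_i)+h(x_i)+\epsilon_i,\qquad \phi(x)=\sqrt{12}\,(x-\tfrac12),\quad i=1,\dots,n,\tag{1.1}$$

where $x_i\in[0,1]$ and the errors are uncorrelated, with mean zero and variance $\sigma^2$. Put $g=(1,\phi)^\top$. Following Yue and Hickernell (1999), we take the unknown departure from $\mathcal H=\{h\in\mathcal W_m:\int gh=0\}$. Here $\mathcal W_m$ is the Sobolev space on $[0,1]$ with norm and reproducing kernel (Wahba (1990), Section 10.2)

$$\|f\|_m^2=\sum_{l=0}^{m-1}\Big(\int f^{(l)}\Big)^2+\int (f^{(m)})^2,\qquad K_0(x,w)=\sum_{l=0}^m b_l(x)b_l(w)+(-1)^{m+1}b_{2m}(\{x-w\}).\tag{1.2}$$

In (1.2), $l!\,b_l$ is the $l$th Bernoulli polynomial and $\{\cdot\}$ is the fractional part. By Theorem 2 of Yue and Hickernell (1999), the kernel $K$ of $\mathcal H$ differs from $K_0$ by a polynomial.

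A design is a probability measure $\xi$ on $[0,1]$. Let $M_\xi=\int gg^\top d\xi$ and $P_\xi=\iint g(x)g(w)^\top K(x,w)\,d\xi(x)d\xi(w)$. Apart from a constant factor, the compound criterion of Yue and Hickernell is

$$L_\nu(\xi)=\nu\operatorname{tr}M_\xi^{-1}+J_{\rm b}(\xi),\qquad J_{\rm b}(\xi)=\lambda_{\max}(M_\xi^{-1}P_\xi M_\xi^{-1})=\sup_{h\in\mathcal H,\ \|h\|_m\le1}\Big|M_\xi^{-1}\!\int gh\,d\xi\Big|^2,\tag{1.3}$$

with $L_\nu=\infty$ if $M_\xi$ is singular. In terms of their weight $r$, we have $\nu=r/\{n(1-r)\}=\sigma^2/(n\|h\|_m^2)$. We call a minimizer of $L_\nu$ optimal.

At $\nu=0$ the uniform measure $\mu$ is optimal, while the variance term alone is minimized by $\xi^{\rm v}=(\delta_0+\delta_1)/2$. Yue and Hickernell computed some intermediate exact designs numerically for $m=1$. Our question is how, as $\nu$ grows, the continuous design turns into a discrete one. For $m\ge3$ the answer is that infinitely many atoms appear as soon as $\nu$ is positive.

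Earlier robust designs have a simpler form. Against a finite-dimensional class of departures, as in Box and Draper (1959), only finitely many moments of the design matter. Pointwise bounds on $h$ lead to the finitely supported designs of Marcus and Sacks (1978) and Li and Notz (1982). An $L_2$ bound leads to the absolutely continuous designs of Huber (1975) and Wiens (1992). Sacks and Ylvisaker (1984) use smoothness classes, but estimate a single linear functional and optimize the estimator too. Later work includes minimax designs within parametric families (Heo, Schmuland and Wiens (2001)) and bounds on the aliasing of uniform designs (Hickernell and Liu (2002)); Wiens (2015) gives a survey. We know of no previous solution of (1.3) for intermediate $\nu$, and of no robust regression design shown to have infinitely many atoms.

The mechanism has a precedent in optimal control, where it is called chattering (Fuller (1961)). Robbins (1980) gave a third-order problem whose solution touches a state constraint along a geometric sequence of times. The self-similar part of Example 2 below, including its ratio, is his solution. The new points are that the minimax problem (1.3) reduces exactly to a problem of this type, and that its boundary conditions force chattering for every $m\ge3$.

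Throughout, "even", "odd" and "symmetric" refer to the reflection $x\mapsto1-x$, which is an isometry of $\mathcal W_m$ and of $\mathcal H$. The $L_2[0,1]$ norm is written $|\cdot|_2$, and $C$ denotes positive constants depending only on $m$.

## 2. Derivation of the Optimal Designs

For a design $\xi$ define

$$\beta(\xi)=\int b_2\,d\xi,\qquad D(\xi)=\iint K_0\,d\xi\,d\xi-1=\sup_{\|f\|_m\le1}\Big(\int f\,d(\xi-\mu)\Big)^2.$$

Then $\int\phi^2d\xi=1+24\beta(\xi)$ and $\beta(\xi)\le1/12$. We compare $L_\nu$ with the convex criterion

$$\tilde L_\nu(\xi)=\nu\Big(1+\frac1{1+24\beta(\xi)}\Big)+D(\xi).\tag{2.1}$$

**Theorem 1.** *Let $m\ge3$ and $\nu>0$. There is exactly one optimal design $\xi_\nu$. It is symmetric, $\beta(\xi_\nu)>0$, and the largest eigenvalue in (1.3) is simple and equal to $D(\xi_\nu)$. A symmetric design $\xi\ne\delta_{1/2}$ equals $\xi_\nu$ if and only if, for some constant $c$, the function*

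$$u(x)=\int K_0(x,w)\,d\xi(w)-\tau b_2(x)-c,\qquad \tau=\frac{12\nu}{(1+24\beta(\xi))^2},\tag{2.2}$$

*is nonnegative on $[0,1]$ and vanishes on the support of $\xi$.*

**Proof.** *Step 1: the convex problem.* On the weakly compact set of symmetric designs, $\tilde L_\nu$ is lower semicontinuous and strictly convex. Let $\xi_\nu$ be its unique minimizer there. The derivative of $\tilde L_\nu$ at $\xi$ towards $\eta$ is $2\int u\,d(\eta-\xi)$, and $u$ is even. Hence the stated condition characterizes $\xi_\nu$.

If $\beta(\xi)\le0$, then $\tilde L_\nu(\xi)\ge2\nu$. The design $(1-\varepsilon)\mu+\varepsilon\xi^{\rm v}$ has value $2\nu-2\nu\varepsilon+O(\varepsilon^2)$, so $\beta(\xi_\nu)>0$.

*Step 2: a lower bound for all designs.* Let $M_\xi$ be nonsingular, let $e=\int\phi\,d\xi$, and let $\bar\xi$ be the average of $\xi$ and its reflection. The first row of $M_\xi$ is $(1,e)$, so $\int h\,d\xi=(1,e)M_\xi^{-1}\int gh\,d\xi$. Consequently

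$$(1+e^2)J_{\rm b}(\xi)\ge\sup_{h\in\mathcal H,\ \|h\|_m\le1}\Big(\int h\,d\xi\Big)^2\ge D(\bar\xi).\tag{2.3}$$

The second inequality holds because the representer of $\bar\xi-\mu$ is even with integral zero, and so lies in $\mathcal H$.

Consider the symmetric design $\eta=\mu+(\bar\xi-\mu)/(1+e^2)$. By (2.3), $D(\eta)\le J_{\rm b}(\xi)$. Moreover,

$$\operatorname{tr}M_\xi^{-1}=1+\frac{1+e^2}{1+24\beta(\xi)-e^2}\ \ge\ 1+\frac{1+e^2}{1+24\beta(\xi)+e^2}=1+\frac1{1+24\beta(\eta)}.$$

Thus $L_\nu(\xi)\ge\tilde L_\nu(\eta)\ge\tilde L_\nu(\xi_\nu)$. Equality requires $e=0$, $\bar\xi=\xi_\nu$ and equality in (2.3). Since even and odd functions are orthogonal, $\xi$ then annihilates every odd $h\in\mathcal H$. It also annihilates $\phi$, and hence all odd polynomials. Therefore $\xi=\bar\xi=\xi_\nu$.

*Step 3: the bound is attained.* For symmetric $\xi$ both $M_\xi$ and $P_\xi$ are diagonal, and

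$$J_{\rm b}(\xi)=\max\Big\{D(\xi),\frac{S(\xi)^2}{(1+24\beta(\xi))^2}\Big\},\qquad S(\xi)=\sup\Big\{\int\phi h\,d\xi:\ h\in\mathcal H\text{ odd},\ \|h\|_m\le1\Big\}.\tag{2.4}$$

Define the functional

$$R_\xi(f)=\int f\,d(\xi-\mu)-\beta(\xi)\int f'',$$

which annihilates quadratics, and let $\|R_\xi\|_{-k}$ be its norm on $\mathcal W_k$. For $k\ge3$, $b_2$ is a unit vector of $\mathcal W_k$ and represents $f\mapsto\int f''$. The Fourier series of the last term of the kernel therefore gives

$$\|R_\xi\|_{-k}^2=\sum_{l=3}^k\Big(\int b_l\,d\xi\Big)^2+\sum_{j\ne0}\frac{|\int e^{2\pi ijx}d\xi|^2}{(2\pi j)^{2k}},\qquad D(\xi)=\beta(\xi)^2+\|R_\xi\|_{-m}^2.\tag{2.5}$$

Write $\beta$ and $R$ for the quantities belonging to $\xi_\nu$. By (2.4) and (2.5), the theorem follows once we show that $S(\xi_\nu)<\beta$.

Poincaré's inequality $|f|_2^2\le(\int f)^2+\pi^{-2}|f'|_2^2$ shows that $\|f\|_k$ increases with $k$. Applied to $f,\dots,f^{(m-1)}$ and summed, it also gives

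$$\sum_{l=0}^m|f^{(l)}|_2^2\le\tfrac98\|f\|_m^2.\tag{2.6}$$

Let $\eta_N$ be the trapezoidal rule with $N$ panels, regarded as a design. Then $\int b_l\,d\eta_N=N^{-l}b_l(0)$ for $l\ge2$, and (2.5) yields

$$\beta(\eta_N)=\frac1{12N^2},\qquad \|R_{\eta_N}\|_{-3}^2=\frac{N^{-6}}{30240},\qquad\|R_{\eta_N}\|_{-4}^2=\frac{N^{-8}}{362880}.$$

Choose $N\ge1$ with $(N+1)^{-2}<12\beta\le N^{-2}$. The design $\mu+12\beta N^2(\eta_N-\mu)$ has the same $\beta$ as $\xi_\nu$, so its value of $D$ is no smaller. It follows that

$$\|R\|_{-3}\le\frac{\beta}{\sqrt{210}}\quad(m=3),\qquad \|R\|_{-m}\le\frac{\beta}{\sqrt{2520}\,N^2}\quad(m\ge4).\tag{2.7}$$

Now let $h\in\mathcal H$ be odd with $\|h\|_m\le1$, and put $f=\phi h$. Then $\int f\,d\xi_\nu=\beta\int f''+R(f)$. Using $\int\phi h=0$, and then Taylor's formula at $1/2$, we obtain

$$\frac1{\sqrt{12}}\int f''=2h(1)+h'(1)-48\int_{1/2}^1(x-\tfrac12)h(x)\,dx=\int_0^{1/2}(t+t^2-4t^3+2t^4)\,h'''(1-t)\,dt.$$

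The square of the quartic has integral $43/1260$ over $[0,1/2]$, and $\int_{1/2}^1(h''')^2\le1/2$. Hence $|\int f''|\le\sqrt{43/210}<0.46$.

For $3\le k\le m$ we have

$$|R(f)|\le\|R\|_{-k}\Big(\sum_{l=3}^k|f^{(l)}|_2^2\Big)^{1/2},\qquad f^{(l)}=\sqrt{12}\,\big[(x-\tfrac12)h^{(l)}+lh^{(l-1)}\big].$$

If $m=3$, then $|h''|_2\le1/\pi$ because $h''$ is odd. Thus $|f'''|_2\le\sqrt{12}(\frac12+\frac3\pi)<5.1$, and $|R(f)|<0.36\beta$.

If $m\ge4$, take $k=\min(m,N+4)$. When $k<m$, the square root of the Fourier sum in (2.5) is at most

$$1.5\,(2\pi)^{-N-4}\le18(N+1)^2(2\pi)^{-N-4}\beta\le\beta/(100N).$$

So, whether or not $k<m$, (2.5) and (2.7) give

$$\|R\|_{-k}\le(2520^{-1}+10^{-4})^{1/2}\beta/N<0.023\,\beta/N.$$

By (2.6), the other factor is at most $\sqrt{13.5}\,(k+\frac12)<3.7(N+4.5)$. Therefore $|R(f)|<0.47\beta$. In all cases $S(\xi_\nu)\le0.93\beta$. ∎

**Remark 1.** Steps 1 and 2 and formula (2.4) hold for every $m\ge1$. Step 3 says that, at the optimum, the worst departure biases the fitted level and leaves the slope unbiased.

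We next describe the support of $\xi_\nu$.

**Theorem 2.** *Let $m\ge3$.*

(i) *For each $\nu>0$, either $\xi_\nu$ has finite support, or*

$$\xi_\nu=\mu|_{[a,1-a]}+\sum_{k=0}^\infty p_k(\delta_{x_k}+\delta_{1-x_k}),\tag{2.8}$$

*where $0=x_0<x_1<x_2<\cdots\to a\le1/2$, $p_0\ge0$, and $p_k>0$ for every $k\ge1$.*

(ii) *In the second case the distances $t_k=a-x_k$ satisfy $t_{k+1}\ge t_k/(2m)$ for $k\ge1$, and $t_{k+m}\le(1-1/C)\,t_k$ for all large $k$.*

(iii) *For all sufficiently small $\nu>0$ the second case holds, with $C^{-1}\sqrt\nu\le a\le C\sqrt\nu$.*

**Proof.** Write $\xi=\xi_\nu$ and $\beta=\beta(\xi)$. By (1.2) and (2.2),

$$u=1-c+(\beta-\tau)b_2+\sum_{4\le l\le m,\ l\text{ even}}\Big(\int b_l\,d\xi\Big)b_l+\psi,\qquad\psi(x)=(-1)^{m+1}\!\int b_{2m}(\{x-w\})\,d\xi(w).$$

The function $\psi$ is $1$-periodic, of class $C^{2m-2}$, and satisfies $\psi(-x)=\psi(x)$. Its odd derivatives of order at most $2m-3$ therefore vanish at $0$. For even $m$ we also have $\psi^{(m)}(0)=-\int b_m\,d\xi$. Since $m\ge3$, it follows that

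$$(-1)^mu^{(2m)}=\xi-\mu\ \text{ on }(0,1),\qquad u^{(m)}(0)=0,\qquad u^{(m+1)}(0)=0\ \text{ if $m$ is even}.\tag{2.9}$$

The first equation holds in the sense of distributions, so $u^{(2m-1)}$ has bounded variation. For $0\le x\le1/2$ put

$$E(x)=\int_x^{1-x}\big[(u^{(m)})^2+u\big],\qquad a=\min\{x:E(x)=0\}.$$

If $a<1/2$, then $u=0$ and $\xi=\mu$ on $(a,1-a)$. Also $a>0$. Otherwise $u\equiv0$, and (2.2) would give $\int f\,d\xi=\tau[f'(1)-f'(0)]+c\int f$ for all $f\in\mathcal W_m$, which no measure satisfies.

Integrating by parts $m$ times, and using (2.9) and $u=0$ on the support, we get

$$E(x)\le2\sum_{j=1}^{m-1}\big|u^{(j)}(x)\,u^{(2m-1-j)}(x)\big|\qquad\text{whenever }u(x)=0.\tag{2.10}$$

*Part* (i). At an accumulation point $x\le1/2$ of the support, Rolle's theorem gives $u^{(j)}(x)=0$ for $j\le2m-2$. By (2.10), $x\ge a$.

Suppose that the support is infinite. Then either $a<1/2$, or the support accumulates at $a=1/2$. In both cases zeros of $u$ accumulate at $a$ from the right, so all right derivatives of $u$ at $a$ up to order $2m-1$ vanish. Let $\zeta$ be the image of $\xi|_{(0,a]}$ under $x\mapsto a-x$. Integration of (2.9) gives

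$$(-1)^mu(a-t)=\int_{[0,t]}\frac{(t-s)^{2m-1}}{(2m-1)!}\,d\zeta(s)-\frac{t^{2m}}{(2m)!},\qquad0\le t\le a.\tag{2.11}$$

There is a support point in $(0,a)$. If there were none, then $\zeta=p\delta_0$ with $p\ge0$. For odd $m$, nonnegativity of $u$ near $a$ forces $p=0$, and then $u^{(m)}(0)\ne0$. For even $m$, the two boundary conditions in (2.9) require both $p=a/m$ and $p=a/(m-1)$. Each case is contradictory.

At a support point $a-t\in(0,a)$ we have $u=u'=0$, that is,

$$\int_{[0,t)}(t-s)^i\,d\zeta(s)=\frac{t^{i+1}}{i+1},\qquad i=2m-2,\ 2m-1.\tag{2.12}$$

So the mean of $s$ under the weights $(t-s)^{2m-2}d\zeta(s)$ on $[0,t)$ is $t/(2m)$. Hence there is a further support point $a-s$ with $t/(2m)\le s<t$.

The support in $(0,a)$ is thus infinite. It can accumulate only at $a$, so it is an increasing sequence of atoms. As $u$ vanishes at each of them, letting $t\to0$ in (2.11) shows that $\xi(\{a\})=0$. This proves (i) and the first inequality in (ii).

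*An energy estimate.* The remaining assertions use the bound

$$a-x\le C\,E(x)^{1/(2m+1)},\qquad0\le x\le a.\tag{2.13}$$

We prove it by the energy method for compact support (see Bernis (1984)), using the hole-filling device of Widman (1971). Let $\ell=E(x)^{1/(2m+1)}>0$, suppose that $x+\ell<1/2$, and put $I=[x,x+\ell]$. Take a smooth even function $\chi\ge0$, supported in $(x,1-x)$ and equal to $1$ on $[x+\ell,1-x-\ell]$, with $|\chi^{(j)}|\le C\ell^{-j}$ for $j\le m$. Testing (2.9) against $\chi u$ gives $\int u^{(m)}(\chi u)^{(m)}+\int\chi u=0$. Therefore

$$\begin{aligned}E(x+\ell)&\le C\|u^{(m)}\|_{L_2(I)}\sum_{j<m}\ell^{j-m}\|u^{(j)}\|_{L_2(I)}\\&\le C\|u^{(m)}\|_{L_2(I)}\big(\|u^{(m)}\|_{L_2(I)}+\ell^{-m-1/2}\|u\|_{L_1(I)}\big).\end{aligned}$$

The second step uses, after rescaling, that $|f^{(m)}|_2+\int|f|$ is an equivalent norm on $\mathcal W_m$.

Put $\Delta=E(x)-E(x+\ell)$. Since $u\ge0$ and $\Delta\le\ell^{2m+1}$, the right side is at most $C\Delta$. Hence $E(x+\ell)\le\frac{C}{C+1}E(x)$. On iterating, the step lengths decrease geometrically. Within distance $C\ell$ we therefore reach either $1/2$ or, possibly in the limit, another zero of $E$. This proves (2.13).

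*Part* (ii). By (2.12), $\zeta([0,t_k/2])\le Ct_k$ for $k\ge1$. As $t_{k+1}\ge t_k/(2m)$, we get $\zeta([0,t])\le Ct$ for all $t\le t_1/2$. For these $t$, (2.11) gives $|u^{(j)}(a-t)|\le Ct^{2m-j}$ for $j\le2m-2$.

Let $t_k\le t_1/2$. By Rolle's theorem each $u^{(j)}$ with $j<m$ has a zero in $[x_k,x_{k+m}]$, so $|u^{(j)}(x_k)|\le C(t_k-t_{k+m})t_k^{2m-j-1}$. Now (2.13) and (2.10) yield

$$t_k^{2m+1}\le C\,E(x_k)\le C(t_k-t_{k+m})\,t_k^{2m},$$

which is the second inequality.

*Part* (iii). Write $u=\int u+(\beta-\tau)b_2+u_0$, where $u_0$ is the representer of $R=R_\xi$. For every symmetric design $\eta$,

$$0\le\int u\,d\eta=\int u-\beta(\eta)(\tau-\beta)+R_\eta(u_0),\tag{2.14}$$

with equality for $\eta=\xi$. Thus

$$\beta(\tau-\beta)=\int u+\|R\|_{-m}^2\ge E(0).\tag{2.15}$$

In particular $\beta\le\tau\le12\nu$. If $\beta(\eta)=2\beta$, then (2.14) and (2.15) give $\int u+2\|R\|_{-m}^2\le\|R_\eta\|_{-m}\|R\|_{-m}$. It follows that $\beta(\tau-\beta)\le\|R_\eta\|_{-m}^2/4$.

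To construct such an $\eta$, fix a polynomial $q$ with $\int xq=-1$ and $\int x^jq=0$ for the other $j$ with $0\le j<m$. Let $\varepsilon=1/\max_{[0,1]}|q|$. For $\ell\le1/2$, let $\eta$ have the even density equal to $1+\varepsilon q(x/\ell)$ on $[0,\ell]$ and to $1$ on $(\ell,1/2]$. Taylor's formula at the two endpoints gives

$$\Big|\int f\,d(\eta-\mu)-\varepsilon\ell^2\int f''\Big|\le C\ell^{m+1/2}|f^{(m)}|_2.$$

So $\beta(\eta)=\varepsilon\ell^2$ and $\|R_\eta\|_{-m}\le C\ell^{m+1/2}$. For small $\nu$ we may choose $\varepsilon\ell^2=2\beta$, and we obtain

$$E(0)\le\beta(\tau-\beta)\le C\beta^{m+1/2}.$$

Hence $\beta\sim\tau\sim12\nu$ as $\nu\to0$, and (2.13) gives $a\le C\sqrt\nu<1/2$. The support is therefore infinite. Finally $\xi([0,a))=a$, so

$$\beta=\int_{[0,a)}x(1-x)\,d(\mu-\xi)\le a^2/2,$$

which gives the lower bound on $a$. ∎

**Remark 2.** In the interior, Theorem 1 and (2.9) are the optimality conditions for minimizing $\int[\frac12(u^{(m)})^2+u]$ subject to $u\ge0$, with the design as the Lagrange multiplier. For $m=3$ this is the problem of Robbins (1980).

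The assumption $m\ge3$ in Theorem 2 cannot be weakened.

**Theorem 3.** *If $m\le2$ and $\nu>0$, every optimal design has finitely many atoms.*

**Proof.** Let $\xi$ be optimal. The bias term is the maximum of $\operatorname{tr}(WM_\xi^{-1}P_\xi M_\xi^{-1})$ over nonnegative definite $W$ of trace one. The derivative of $L_\nu$ towards a design $\eta$ is therefore the maximum, over the compact convex set of maximizing $W$, of an expression affine in each of $W$ and $\eta$. By the minimax theorem, a single $W$ makes this expression nonnegative for all $\eta$.

Put $A=M_\xi^{-1}WM_\xi^{-1}$ and $k(x,w)=g(x)^\top Ag(w)$. The kernel $K$ is a polynomial plus $(-1)^m(x-w)_+^{2m-1}/(2m-1)!$. So for some polynomial $Q$, the function

$$\Phi(x)=Q(x)+(-1)^m\int k(x,w)(x-w)_+^{2m-1}\,d\xi(w)$$

is nonnegative and vanishes on the support of $\xi$. Since $A\ne0$, we have $k(x,x)>0$ except at one point at most.

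If $m=1$, then $\Phi'$ jumps downward at any interior atom with $k(x,x)>0$. This is impossible at a minimum, so there are at most three atoms.

Let $m=2$. We change variables according to the rank of $A$.

- If $A$ has rank one, then $k(x,w)=q(x)q(w)$ with $q$ affine. Away from the zero of $q$, put $v=\Phi/|q|$ and $\mathcal L=\partial^4$.
- If $A$ has rank two, then $k(x,w)$ is a positive multiple of $1+y(x)y(w)$ for an increasing affine function $y$. Substitute $y=\tan\alpha$, and put $v=\Phi\cos^4\alpha$ and $\mathcal L=(\partial^2+4)(\partial^2+16)$. Here
$$(1+yy_1)(y-y_1)^3=\frac{2\sin2(\alpha-\alpha_1)-\sin4(\alpha-\alpha_1)}{8\cos^4\alpha\,\cos^4\alpha_1}.$$

In both cases $\mathcal Lv=\tilde\xi-F$, where $\tilde\xi$ is $\xi$ multiplied by a positive function. The function $F$ is rational in the first case and analytic on a closed interval in the second.

After removing finitely many points, we are left with open intervals on each of which $F>0$ or $F\le0$. We take them short enough for $\mathcal L$ to be disconjugate. On any subinterval, the Green's function of $\mathcal L$ for the conditions $v=v'=0$ at both ends is then strictly positive in the interior (Coppel (1971), Chapter 3). These conditions hold at all support points in our intervals.

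Where $F\le0$, three atoms would make $v$ positive at the middle one. Where $F>0$, a gap between two support points would make $v$ negative in the gap. In that case the support is connected, and in its interior $\tilde\xi=F$ has no atoms. Each interval thus contains at most two atoms. ∎

## 3. Explicit Examples

**Example 1.** *Departures with one derivative.* Let $m=1$. Since $\|b_2\|_1^2=1/12$, we have $D(\xi)\ge12\beta(\xi)^2$. Equality holds for $\xi=(1-\varepsilon)\mu+\varepsilon\xi^{\rm v}$, because $b_2$ represents $\xi^{\rm v}-\mu$. Hence $\tilde L_\nu$ is minimized by the mixture with

$$\varepsilon(1+2\varepsilon)^2=\min(12\nu,9).$$

For this mixture $D=\varepsilon^2/12$. The condition $\int\phi h=0$ says that $h'$ is orthogonal to $x(1-x)$. So $(h(1)-h(0))^2$ has supremum $1/6$ on the unit ball of $\mathcal H$, and $S^2=\varepsilon^2/8$.

By Remark 1, the mixture is the unique optimal design whenever $(1+2\varepsilon)^2\ge3/2$, that is, whenever $\nu\ge(\sqrt6-2)/32\approx0.014$. In this range mass simply moves from the uniform part to the endpoints.

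**Example 2.** *Departures with three derivatives.* Let $m=3$, and define $\rho\in(0,1)$ by

$$\rho+\rho^{-1}=1+\sqrt6,\qquad\rho\approx0.319489.$$

The proof below defines positive algebraic constants

$$T\approx2.64137,\quad\omega_0\approx0.96255,\quad\omega_1\approx1.15210,\quad\omega\approx1.1219,\quad\gamma\approx0.047824,\quad\kappa\approx0.0002253.$$

For $0<a\le1/2$ put

$$\nu(a)=\tfrac1{12}(\gamma a^2+\kappa a^5)(1+24\gamma a^2)^2,\qquad\nu^*=\nu(\tfrac12)\approx0.001651.$$

**Theorem 4.** *Let $m=3$. If $0<\nu\le\nu^*$, let $a$ solve $\nu(a)=\nu$ and put $\ell=a/T$. Then $\xi_\nu$ is given by (2.8) with*

$$x_k=a-\ell\rho^{k-1}\ \ (k\ge1),\qquad p_0=\ell\omega_0,\quad p_1=\ell\omega_1,\quad p_k=\ell\omega\rho^{k-1}\ \ (k\ge2).\tag{3.1}$$

*If $\nu>\nu^*$, the support of $\xi_\nu$ is finite, and its size tends to infinity as $\nu\downarrow\nu^*$. Finally, $\xi_\nu=\xi^{\rm v}$ if and only if $\nu\ge161/2560$.*

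**Proof.** Take any design $\xi$ of the form (2.8). Define an even function $u$ by (2.11) on $[0,a]$ and by zero on $[a,1/2]$. Suppose that

$$u\ge0,\qquad u=0\text{ on the support of }\xi,\qquad u'''(0)=0.\tag{3.2}$$

Since $\xi([0,a))=a$, we have $u^{(5)}(0+)=-p_0$. Three integrations by parts give

$$\int u'''f'''=\int f\,d(\xi-\mu)-u^{(4)}(0)\int f'',\qquad f\in\mathcal W_3.$$

The choice $f=b_2$ shows that $\beta(\xi)=u^{(4)}(0)$. Add the lower-order terms of the inner product, noting that $\int u'=0$ and $\int u''=-2u'(0)$. We find that $u$ has the form (2.2) with

$$\tau=\beta(\xi)+2u'(0).\tag{3.3}$$

If $\tau>0$, Theorem 1 shows that $\xi$ is optimal for $\nu=\tau(1+24\beta(\xi))^2/12$.

We now construct a solution of (3.2). Let $A_i=\sum_{j\ge1}\rho^j(1-\rho^j)^i$, $z=\rho+\rho^{-1}$ and $\Gamma=(1+\rho)/\{(1-\rho)z(z+1)(z+2)\}$. Summing geometric series gives

$$A_1=\Gamma z(z+1),\quad A_2=\Gamma z^2,\quad A_3=\Gamma(z^2-z+1),\quad A_4=\Gamma\,\frac{(z-1)(z^3+4)}{z^2+z-1},$$

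$$6A_5-5A_4=\Gamma\,\frac{(z-2)^3(z^2-2z-5)}{(z-1)(z^2+z-1)}=0.$$

Put $\omega=1/(5A_4)$ and

$$U(t)=t^6-6\omega\sum_{j\in\mathbb Z}\rho^j(t-\rho^j)_+^5.$$

Then $U(\rho t)=\rho^6U(t)$ and $U(1)=U'(1)=0$, so $U$ and $U'$ vanish at every power of $\rho$. Let $y_0=\rho^{-1}-1$. Expanding about $t=1$ and using $U(1+y_0)=0$, we get for $0<y\le y_0$

$$U(1+y)=y^5\{\Lambda(y)-\Lambda(y_0)\},\qquad\Lambda(y)=y+c_4y^{-1}+c_3y^{-2}+c_2y^{-3},$$

where

$$c_2=15-60\omega A_3=\frac{153-58\sqrt6}{43},\qquad c_3=20-60\omega A_2=\frac{380-130\sqrt6}{43},$$

$$c_4=15-30\omega A_1=\frac{375-100\sqrt6}{43}.$$

These numbers are positive, so $\Lambda$ is strictly convex. Since $U'(1+y_0)=0$, its minimum is at $y_0$. Hence $U\ge0$, and $U''>0$ at each power of $\rho$.

Let $Y$ be the unique positive root of

$$Y^4=c_2+\tfrac9{10}c_3Y+\tfrac35c_4Y^2,\tag{3.4}$$

and put $T=1+Y$. Equation (3.4) implies $\Lambda'(Y)<0$ and $\Lambda(Y)\le8Y/3$. Define $V=U$ on $[0,1]$, and $V(1+y)=y^5\{\Lambda(y)-\Lambda(Y)\}$ for $0<y\le Y$. This changes only the weight of the knot $t=1$, which becomes $\omega_1=\omega+\{\Lambda(Y)-\Lambda(y_0)\}/6>0$.

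We have $V\ge0$ and $V(T)=0$, and (3.4) is exactly the condition $V'''(T)=0$. The constants

$$\omega_0=\frac{V^{(5)}(T)}{720}=Y-\frac{\Lambda(Y)}6,\qquad\gamma=\frac{V^{(4)}(T)}{720T^2}=\frac{15Y^2+c_4-5Y\Lambda(Y)}{30T^2},\qquad\kappa=-\frac{Y^5\Lambda'(Y)}{360T^5}$$

are all positive. By the definition of $\omega_0$, the weights in (3.1) sum to $a$, so (3.1) defines a design. Its function (2.11) is $u(a-\ell t)=\ell^6V(t)/720$, which satisfies (3.2). Moreover $\beta=\gamma a^2$, and $\tau=\gamma a^2+\kappa a^5$ by (3.3). This proves the first assertion.

Conversely, suppose that $\xi_\nu$ has infinite support. By Theorem 2 and its proof, it has the form (2.8) and satisfies (3.2) and (3.3). Multiply $a$, the $x_k$ and the $p_k$ by $s\in(0,1)$. This preserves (3.2), and it replaces $\beta$ and $\tau$ by $s^2\beta$ and $s^2\beta+s^5(\tau-\beta)$.

For small $s$ the new design is therefore optimal for a parameter in $(0,\nu^*)$. By uniqueness it has the form (3.1). So does $\xi_\nu$, and (3.3) gives $\nu=\nu(a)\le\nu^*$.

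Uniqueness and compactness make $\xi_\nu$ weakly continuous in $\nu$. As $\xi_{\nu^*}$ has infinite support, the number of support points tends to infinity as $\nu\downarrow\nu^*$.

For $\xi^{\rm v}$ we have $\tau=4\nu/3$. With $y=x(1-x)$, the function (2.2) that vanishes at the endpoints is

$$u=\tfrac12(\tau-\tfrac1{12})y-\tfrac1{720}y^2(y+\tfrac12).$$

It is nonnegative for $0\le y\le1/4$ if and only if $\tau\ge161/1920$. ∎

For every $\nu\le\nu^*$ the first atoms are as follows.

| $k$ | 0 | 1 | 2 | 3 | 4 |
|---|---|---|---|---|---|
| $x_k/a$ | 0 | 0.6214 | 0.8790 | 0.9614 | 0.9877 |
| $p_k/a$ | 0.3644 | 0.4362 | 0.1357 | 0.0434 | 0.0139 |

When $r=1/2$, the condition $\nu\le\nu^*$ means $n\ge606$. At $\nu=\nu^*$ the efficiency $L_\nu(\xi_\nu)/L_\nu(\xi)$ is about $0.93$ for the uniform design and $0.34$ for the two-point design.

**Example 3.** *Exact designs.* The atoms appear in finite experiments as true replicates. Let $m=3$, fix $\nu\le\nu^*$, and let $\xi_n$ minimize $L_\nu$ among $n$-run designs. We show that, for each fixed $k$, the design $\xi_n$ makes $(p_k+o(1))n$ runs at a single point, and that this point tends to $x_k$.

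By uniqueness and continuity, $\xi_n\to\xi_\nu$ weakly. The largest eigenvalue in (1.3) is simple at $\xi_\nu$, so near $\xi_\nu$ the criterion is a smooth function of $(M_\xi,P_\xi)$. Its derivative with respect to the position of a run at $x$ is $2u_n'(x)/n$, where

$$u_n(x)=\int g(x)^\top G_n\,g(w)K(x,w)\,d\xi_n(w)+g(x)^\top H_n\,g(x)$$

and the matrices $G_n$ and $H_n$ converge. Since $K$ is of class $C^4$, $u_n$ converges in $C^2[0,1]$ to half the gradient of $L_\nu$ at $\xi_\nu$. This limit is even, and $L_\nu=\tilde L_\nu$ for symmetric designs near $\xi_\nu$. Hence the limit is $u$ plus a constant.

Every run of $\xi_n$ in $(0,1)$ is a zero of $u_n'$. By Example 2, $u'(0)>0$ and $u''(x_k)>0$ for $k\ge1$. For large $n$, all runs in a fixed small neighborhood of $x_k$ therefore coincide. Weak convergence gives their proportion and their limiting position.

## 4. Summary

The passage from the all-bias design to the all-variance design depends on how smooth the departure from the straight line is assumed to be. With one or two derivatives, an optimal design has finitely many atoms. With three or more, the optimal design is unique, and a small positive weight on variance produces infinitely many atoms. They lie in two boundary layers whose width is of order $\sigma/(\|h\|_m\sqrt n)$, and the design remains exactly uniform between these layers.

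For three derivatives the layers keep a fixed shape and widen until they meet at the center. The support then becomes finite, and at an explicit second threshold it reduces to the two endpoints.

For $m\ge4$ we have not shown that a single threshold separates the two cases of Theorem 2. Models of higher degree, or with several factors, are also not covered, since Theorem 1 uses the fact that the worst departure biases only the fitted level.
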